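# Stability of One Stage Stochastic Programs with Complementarity Constraints: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the main stability theorem of Liu, Xu and Lin for one stage stochastic mathematical programs with complementarity constraints. It assumes a compact decision set, nonempty feasible sets, integrable bounds on the constraint functions and on the Lipschitz modulus of the objective, and a uniform local error bound. It asserts that optimal solutions exist, that the solution set is upper semi-continuous in the probability measure, and that the optimal value is calm. We show that the last two assertions can fail as printed. Under the same hypotheses, we prove that each of them holds if and only if the perturbed feasible sets come within the radius of the error bound of the nominal solution set. This condition is automatic when the error bound is global or the nominal feasible set is connected. The proof uses one exact penalty function and no stability theorem for set-valued mappings.

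**Keywords** SMPEC · Stability · Error bound · Exact penalty · Empirical probability measure

## 1 Introduction

A mathematical program with equilibrium constraints describes a decision that must be compatible with an equilibrium, often expressed by a complementarity system [1]. Patriksson and Wynter [2] introduced its stochastic version (SMPEC). In the one stage model, both the objective and the complementarity system are given by expectations. Birbil et al. [3] analyzed a simulation method for this model, and Meng and Xu [4] obtained exponential convergence of weak stationary points under sample average approximation.

Liu, Xu and Lin [5] allowed general perturbations of the probability measure. Their main result, [5, Theorem 3.1], asserts solvability, upper semi-continuity of the solution set and calmness of the optimal value. Their proof rewrites the constraints as a generalized equation and applies a perturbation lemma of Xu [6]. It then derives Lipschitz continuity of the feasible set mapping, separately for two types of error bound. The conclusion is drawn from a theorem of Klatte [7], whose counterparts in stochastic programming are found in [8, 9].

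Weaker properties of the feasible set mapping are known to suffice. For Lipschitz objectives, Uderzo [10, Propositions 1.2 and 1.3] obtained calmness of the optimal value from above when this mapping is Lipschitz lower semi-continuous, and from below when it is upper Lipschitz; see also Klatte and Kummer [11]. Camacho [12, Theorem 1] expressed the upper Lipschitz modulus through local calmness moduli for outer semi-continuous, locally compact mappings. The shortest earlier route known to us is to verify these properties, apply the two propositions of [10], and add a Berge type closedness argument for the solution sets.

Our proof replaces the closed graph property, the upper Lipschitz property and the Berge type argument by a single inequality, (7) below, for an exact penalty function of the unperturbed problem. One further use of the error bound, at one point, finishes the proof. Both types of error bound are treated at once.

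The ingredients are classical. Exact penalization by a distance or an error bound is found in Clarke [13, Proposition 2.4.3] and in [1, Chap. 2]. For its relation to calmness from below, see Burke [14] and Dolgopolik [15, Sect. 3.8]. Our upper estimate of the optimal value is the usual projection argument, as in [10, Proposition 1.2].

The statement also needs a correction: **as printed, assertions (ii) and (iii) of [5, Theorem 3.1] are false** (Example 3.1). We keep the printed hypotheses and prove that each of these assertions is equivalent to a simple condition (C). Thus the theorem is proved in every instance in which it is true. Condition (C) is weaker than an estimate on which the proof in [5] already relies, and it holds whenever the error bound is global.

Section 2 fixes notation. Section 3 contains the proof, the counterexample and sufficient conditions for (C). Section 4 treats empirical measures, and Sect. 5 concludes.

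## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball and $d(z,A)$ for the distance from $z$ to a set $A$.

Let $P$ be a point of a space with pseudo metric $\mathscr D$. As in [5], a set-valued mapping $T$ is *upper semi-continuous* at $P$ iff, for each $\eta>0$, we have $T(Q)\subseteq T(P)+\eta\mathcal B$ for all $Q$ near $P$. A real function $\vartheta$ is *calm* at $P$ iff $|\vartheta(Q)-\vartheta(P)|$ is at most a constant times $\mathscr D(P,Q)$ for all $Q$ near $P$.

For $u,v\in\mathbb R^m$, let $\rho$ be either the *natural residual* or the *S-type residual*:

$$\rho(u,v):=\|\min\{u,v\}\|\qquad\text{or}\qquad\rho(u,v):=\|(-u,-v,u\circ v)_+\|.$$

The minimum, the product $\circ$ and the positive part act componentwise. We need only that $\rho$ is non-negative, is Lipschitz on bounded sets, and vanishes exactly when $0\le u\perp v\ge0$.

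## 3 Sensitivity Analysis

Let $Z\subset\mathbb R^n$ be nonempty and compact. Let $f,G,H$ be continuous functions on $\mathbb R^n\times\mathbb R^q$ with values in $\mathbb R,\mathbb R^m,\mathbb R^m$, respectively. For a distribution $Q$ of a random vector $\xi$ on a closed set $\Xi\subseteq\mathbb R^q$, put $f_Q(z):=\mathbb E_Q[f(z,\xi)]$, and define $G_Q,H_Q$ likewise. We consider only distributions for which these expectations are finite on $Z$. The one stage SMPEC is

$$\min\ f_Q(z)\quad\text{s.t.}\quad z\in Z,\quad 0\le G_Q(z)\perp H_Q(z)\ge0.\tag{1}$$

Its feasible set, optimal value and solution set are denoted by $\mathcal F(Q)$, $\vartheta(Q)$ and $S(Q)$. With $r_Q(z):=\rho(G_Q(z),H_Q(z))$, we have

$$\mathcal F(Q)=\{z\in Z:r_Q(z)=0\}.$$

The nominal distribution is $P$. Neighborhoods refer to the pseudo metric used in [5, 9]:

$$\mathscr D(P,Q):=\sup_{z\in Z}\max\bigl\{|f_P(z)-f_Q(z)|,\ \|G_P(z)-G_Q(z)\|_\infty,\ \|H_P(z)-H_Q(z)\|_\infty\bigr\}.\tag{2}$$

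The following assumptions concern a fixed neighborhood $U$ of $P$.

**Assumption 3.1** *There is a measurable function $\kappa\ge0$ such that, for $z,z'\in Z$ and $\xi\in\Xi$,*

$$\max\{\|G(z,\xi)\|,\|H(z,\xi)\|\}\le\kappa(\xi),\qquad|f(z,\xi)-f(z',\xi)|\le\kappa(\xi)\|z-z'\|.\tag{3}$$

*For each $Q\in U$, we have $\mathbb E_Q[\kappa(\xi)]<\infty$ and $\mathcal F(Q)\ne\emptyset$.*

**Assumption 3.2** *There are $\beta,\delta>0$ such that*

$$d(z,\mathcal F(Q))\le\beta\,r_Q(z)\tag{4}$$

*whenever $Q\in U$, $z\in Z$ and $d(z,\mathcal F(Q))<\delta$.*

These are the hypotheses of [5, Theorem 3.1], with integrability understood as in [5, Proposition 3.1]. Compactness of $Z$ and feasibility are standing assumptions in that paper, and the two choices of $\rho$ give its two alternative error bounds. Convexity of $Z$ and differentiability of the data, also assumed there, will not be needed.

### 3.1 Stability of Optimal Value and Optimal Solution

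Let Assumption 3.1 hold and let $Q\in U$. By (3) and dominated convergence, $f_Q,G_Q,H_Q$ and $r_Q$ are continuous on $Z$, so $\mathcal F(Q)$ is compact. Moreover, $f_P$ is Lipschitz on $Z$ with constant $L:=\mathbb E_P[\kappa(\xi)]$. From now on we write $\epsilon:=\mathscr D(P,Q)$ and consider $Q\in U$ with $\epsilon\le1$.

We first construct the penalty function.

**Proposition 3.1** *Let Assumption 3.1 hold, and let Assumption 3.2 hold for the single measure $Q=P$. Then there are constants $c>0$ and $b\ge\beta$, independent of $Q$, such that:*

(a) *$|r_Q(z)-r_P(z)|\le c\epsilon$ for all $z\in Z$;*

(b) *$d(z,\mathcal F(P))\le b\,r_P(z)$ for all $z\in Z$;*

(c) *the continuous function*

$$\varphi(z):=f_P(z)-\vartheta(P)+(L+1)\,b\,r_P(z)\tag{5}$$

*is non-negative on $Z$ and positive on $Z\setminus S(P)$.*

*Proof* Part (a). The mapping $(G_P,H_P)$ is bounded on $Z$, and $(G_Q,H_Q)$ differs from it by at most $\epsilon\le1$ in each component. The claim follows because $\rho$ is Lipschitz on bounded sets.

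Part (b). Where $d(z,\mathcal F(P))<\delta$, use (4). The rest of $Z$ is compact and $r_P$ is positive on it, so the continuous ratio $d(z,\mathcal F(P))/r_P(z)$ is bounded there.

Part (c). Let $\bar z$ be a point of $\mathcal F(P)$ nearest to $z$. By (b) and the Lipschitz continuity of $f_P$,

$$\varphi(z)\ge\bigl[f_P(\bar z)-\vartheta(P)\bigr]+\|z-\bar z\|.\tag{6}$$

Both terms are non-negative, and they vanish together only if $z=\bar z\in S(P)$. □

The main theorem follows. Assertions (i)–(iii) are those of [5, Theorem 3.1].

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold. Then*

(i) *$S(Q)\ne\emptyset$ for all $Q$ near $P$.*

*Moreover, the following three statements are equivalent:*

(ii) *$S(\cdot)$ is upper semi-continuous at $P$;*

(iii) *there is $L^*>0$ such that $|\vartheta(Q)-\vartheta(P)|\le L^*\mathscr D(P,Q)$ for all $Q$ near $P$;*

(C) *for each $Q$ near $P$, some $x\in S(P)$ satisfies $d(x,\mathcal F(Q))<\delta$.*

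*Proof* Part (i) holds because $f_Q$ is continuous on the nonempty compact set $\mathcal F(Q)$.

Put $M:=1+(L+1)bc$. For $z\in\mathcal F(Q)$ we have $r_P(z)\le c\epsilon$ by Proposition 3.1(a), and $f_P(z)\le f_Q(z)+\epsilon$ by (2). Hence

$$0\le\varphi(z)\le f_Q(z)-\vartheta(P)+M\epsilon,\qquad\forall z\in\mathcal F(Q).\tag{7}$$

(C) ⇒ (iii). Minimizing over $z$ in (7) gives $\vartheta(Q)\ge\vartheta(P)-M\epsilon$. Now take $x$ as in (C). Since $r_Q(x)\le c\epsilon$, the bound (4) provides $y\in\mathcal F(Q)$ with $\|y-x\|\le\beta c\epsilon$. Therefore

$$\vartheta(Q)\le f_P(y)+\epsilon\le f_P(x)+L\beta c\epsilon+\epsilon\le\vartheta(P)+M\epsilon,$$

and (iii) holds with $L^*=M$.

(iii) ⇒ (ii). By (7) and (iii), $\varphi\le(L^*+M)\epsilon$ on $S(Q)$. For any $\eta>0$, Proposition 3.1(c) shows that $\varphi$ has a positive lower bound on the compact set $\{z\in Z:d(z,S(P))\ge\eta\}$. So $S(Q)$ misses this set when $\epsilon$ is small.

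(ii) ⇒ (C). For $Q$ near $P$, the nonempty subset $S(Q)$ of $\mathcal F(Q)$ lies in $S(P)+(\delta/2)\mathcal B$. □

The same inequalities give the quantitative estimate of [5, Corollary 3.1]. Following [8], define

$$\Lambda(\nu):=\inf\{f_P(z)-\vartheta(P):z\in\mathcal F(P),\ d(z,S(P))\ge\nu\}$$

and $\Lambda^{-1}(s):=\sup\{\nu\ge0:\Lambda(\nu)\le s\}$. In [5] the infimum is taken over $Z$, which can only enlarge $\Lambda^{-1}$.

**Corollary 3.1** *Let Assumptions 3.1 and 3.2 and condition (C) hold. Then, for $Q$ near $P$ and $s:=2M\mathscr D(P,Q)$,*

$$\emptyset\ne S(Q)\subseteq S(P)+\bigl(s+\Lambda^{-1}(s)\bigr)\mathcal B.$$

*Proof* For $z\in S(Q)$ we have shown that $\varphi(z)\le s$. Each term on the right of (6) is then at most $s$. Thus $\|z-\bar z\|\le s$ and $d(\bar z,S(P))\le\Lambda^{-1}(s)$. □

The argument also covers the weaker error bound [5, (6)], in which $r_Q$ is replaced by $r_Q+\sqrt{r_Q}$. This residual differs from its nominal version by at most $(c+\sqrt c)\sqrt\epsilon$, and $\epsilon\le\sqrt\epsilon$. The same proof therefore gives Theorem 3.1 with $\sqrt{\mathscr D(P,Q)}$ in (iii).

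### 3.2 The Role of Condition (C)

Assumption 3.2 says nothing about points far from $\mathcal F(Q)$. It therefore allows a whole component of $\mathcal F(P)$ to disappear under perturbation.

*Example 3.1* Let $Z=[0,1]$, let $P$ be uniform on $\Xi=[-\frac14,\frac14]$, and set

$$f(z,\xi)=z,\qquad G(z,\xi)=(z+\xi)(1-z),\qquad H(z,\xi)=1.$$

Then (3) holds with $\kappa\equiv1$. For any distribution $Q$ on $\Xi$, put $t:=\mathbb E_Q[\xi]$. We have $\mathscr D(P,Q)=|t|$, and both choices of $\rho$ give

$$r_Q(z)=|z+t|\,(1-z).$$

- If $t\le0$, then $\mathcal F(Q)=\{-t,1\}$, and $d(z,\mathcal F(Q))$ is the smaller of the two factors of $r_Q(z)$. Their sum is at least $1+t\ge\frac34$, so the larger is at least $\frac38$.
- If $t>0$, then $\mathcal F(Q)=\{1\}$ and $d(z,\mathcal F(Q))=1-z$. When this distance is less than $\frac12$, the other factor exceeds $\frac12$.

Hence Assumptions 3.1 and 3.2 hold for all $Q$, with $\beta=3$ and $\delta=\frac12$. The data are polynomials and $Z$ is convex, so every hypothesis of [5, Theorem 3.1] is met. However,

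$$S(P)=\{0\},\quad\vartheta(P)=0,\qquad\text{while}\qquad S(Q)=\{1\},\quad\vartheta(Q)=1\quad\text{whenever }t>0.$$

Since $t>0$ can be arbitrarily small, both (ii) and (iii) fail.

The gap lies in the proof of [5, Proposition 3.1(iii)]. It asserts that the Hausdorff distance between $\mathcal F(Q)$ and $\mathcal F(P)$ is at most $\delta/2$ for $Q$ near $P$. The hypotheses control only the deviation of $\mathcal F(Q)$ from $\mathcal F(P)$, for which Proposition 3.1(a) and (b) give

$$d(z,\mathcal F(P))\le bc\epsilon,\qquad\forall z\in\mathcal F(Q).\tag{8}$$

The asserted Hausdorff estimate would imply (C), so Theorem 3.1 covers every case in which that step is valid. Here are two situations in which (C) need not be checked.

**Corollary 3.2** *Let Assumption 3.1 hold. Then assertions (i)–(iii) of Theorem 3.1 hold in each of the following cases:*

(a) *there are $\beta,\delta>0$ such that (4) holds for all $Q\in U$ and all $z\in Z$ with $d(z,\mathcal F(P))<\delta$, as happens when (4) holds on all of $Z$;*

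(b) *Assumption 3.2 holds and $\mathcal F(P)$ is connected.*

*Proof* Proposition 3.1, and hence (8), applies in both cases. Shrink $U$ so that $bc\epsilon<\delta/2$. Recall that $\beta\le b$ and that $r_Q\le c\epsilon$ on $\mathcal F(P)$.

Part (a). By (8), $d(z,\mathcal F(Q))<\delta/2$ implies $d(z,\mathcal F(P))<\delta$. So Assumption 3.2 holds with radius $\delta/2$. For $x\in S(P)$, the bound (4) gives $d(x,\mathcal F(Q))\le\beta c\epsilon<\delta/2$, which is (C) for this radius.

Part (b). By (4), the continuous function $d(\cdot,\mathcal F(Q))$ takes no value in $[\delta/2,\delta)$ on $\mathcal F(P)$. It takes some value below $\delta/2$, by (8) and $\mathcal F(Q)\ne\emptyset$. By connectedness, all its values on $\mathcal F(P)$ are below $\delta/2$, so (C) holds. □

In particular, the theorem of [5] becomes correct if its error bound is imposed near $\mathcal F(P)$ instead of near $\mathcal F(Q)$.

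## 4 Empirical Probability Measure

Let $Q^N$ be the empirical measure of $N$ independent samples from $P$. In Example 3.1 the sample mean is positive with probability $\frac12$, so

$$\operatorname{Prob}\{\vartheta(Q^N)-\vartheta(P)=1\}=\tfrac12\qquad\text{for every }N.$$

That example also satisfies the following moment assumption from [5]. Hence the exponential estimate in [5, Theorem 4.1] needs correction as well, and adding (C) is enough.

**Assumption 4.1** *Let $\theta$ be any of the functions $f,G_i,H_i$, $1\le i\le m$. There are $\gamma>0$ and a measurable function $\kappa_1$ with*

$$|\theta(z,\xi)-\theta(z',\xi)|\le\kappa_1(\xi)\|z-z'\|^\gamma,\qquad\forall z,z'\in Z,\ \xi\in\Xi.$$

*Under $P$, the moment generating functions of $\kappa_1(\xi)$ and of each $\theta(z,\xi)$, $z\in Z$, are finite near zero.*

**Theorem 4.1** *Let Assumptions 3.1, 3.2 and 4.1 and condition (C) hold. For every $\eta>0$, there are $K,\alpha>0$, independent of $N$, such that for all sufficiently large $N$,*

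$$\operatorname{Prob}\bigl\{|\vartheta(Q^N)-\vartheta(P)|\ge\eta\ \text{ or }\ S(Q^N)\not\subseteq S(P)+\eta\mathcal B\bigr\}\le Ke^{-\alpha N}.$$

*Outer probability is used if the event is not measurable.*

*Proof* By Theorem 3.1, the event is contained in $\{\mathscr D(P,Q^N)\ge\tau\}$ for some $\tau>0$ independent of $N$. Shapiro and Xu [16, Theorem 5.1] proved that, for compact $Z$, $\theta$ as in Assumption 4.1 and $\tau>0$, there are $K_\theta,\alpha_\theta>0$ such that

$$\operatorname{Prob}\Bigl\{\sup_{z\in Z}\bigl|\mathbb E_{Q^N}[\theta(z,\xi)]-\mathbb E_P[\theta(z,\xi)]\bigr|\ge\tau\Bigr\}\le K_\theta e^{-\alpha_\theta N}$$

for all sufficiently large $N$. Summing over the $2m+1$ choices of $\theta$ gives the result. □

## 5 Conclusions

Under the hypotheses of [5, Theorem 3.1], upper semi-continuity of the solution set and calmness of the optimal value are each equivalent to condition (C). The proof needs the error bound only for the nominal problem and at one point for each perturbed problem. Condition (C) cannot be omitted, but it is automatic for global error bounds and for connected nominal feasible sets. The results of [5] on M-stationary points do not rely on that theorem and have not been considered here.

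Complementarity entered only through the three properties of $\rho$ listed in Sect. 2. The proof therefore applies to any expectation constraint described by a residual with those properties, under the same assumptions.
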